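\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{main}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\mm}[1]{\langle #1\rangle}
\DeclareMathOperator{\subrank}{Q}
\DeclareMathOperator{\bordersubrank}{\underline{Q}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Supports of Generic Kernels and\\ Subrank of Matrix Multiplication}
\author{Claude}
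\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kopparty, Moshkovitz and Zuiddam proved that the subrank of $m\times m$ matrix multiplication is at most $\lceil 3m^2/4\rceil$, which is the exact value of the border subrank, and they asked for the value of the subrank.
We prove that over every field the subrank is at most $m(m+1)/2$, and that for sufficiently large $m$ it is at most $(\frac12-\eps)m^2$, where $\eps>0$ is a small absolute constant.
For rectangular matrix multiplication with one dimension fixed, we determine the subrank up to an additive constant that depends only on that dimension, and exactly for infinitely many formats.
Our main tool is a lower bound on the support of the kernel of a generic evaluation map on a space of matrices.
\end{abstract}

\section{Introduction}

The subrank of a bilinear map counts the independent scalar multiplications that can be extracted from one evaluation of the map by linear operations. Strassen~\cite{Str87} introduced it, together with its approximate version, the border subrank, in his work on fast matrix multiplication. For matrix multiplication itself, the border subrank was determined by Kopparty, Moshkovitz and Zuiddam~\cite{KMZ23} using geometric rank. They left the subrank as an open problem. In this paper, working over an arbitrary field, we:
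\begin{itemize}
\item lower the upper bound on the subrank of $m\times m$ matrix multiplication from $\lceil 3m^2/4\rceil$ to $m(m+1)/2$, as a special case of a bound for all rectangular formats,
\item show that the rectangular bound is tight up to an additive constant when one of the three dimensions is fixed,
\item and show that for large square matrices the constant $1/2$ can be decreased further, by a small absolute amount.
\end{itemize}
Geometric rank and slice rank are upper bounds on the border subrank, so they cannot give a constant below $3/4$. Our arguments use that the off-diagonal entries of an identity tensor vanish exactly. We do not decide whether the subrank is $o(m^2)$.

\subsection{Diagonal systems and profiles}

The matrix multiplication tensor $\mm{e,h,\ell}$ over a field $\FF$ is the trilinear form $(A,B,C)\mapsto\Tr(ABC)$ on $\FF^{e\times h}\times\FF^{h\times \ell}\times\FF^{\ell\times e}$. A \emph{diagonal system} of size $r$ for $\mm{e,h,\ell}$ is a family of triples $(A_i,B_i,C_i)_{i\in[r]}$ of such matrices with
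\begin{equation}\label{eq:system}
\Tr(A_iB_jC_k)=\begin{cases}1&\text{if } i=j=k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The \emph{subrank} $\subrank(\mm{e,h,\ell})$ is the largest size of a diagonal system. The \emph{border subrank} $\bordersubrank(\mm{e,h,\ell})$ is obtained by allowing the entries to be Laurent polynomials in a variable $x$ and requiring \eqref{eq:system} only up to terms of positive degree in $x$.

We study a diagonal system through the spaces spanned by the $A_i$, by the $B_i$ and by the $C_i$. For a linear space $\cX\subseteq\FF^{e\times h}$ and $0\le t\le h$, let
\[
p_t(\cX)=\max_{Y\in\FF^{h\times t}}\dim\{AY\mid A\in\cX\}.
\]
We call $(p_0(\cX),\ldots,p_h(\cX))$ the \emph{profile} of $\cX$. It plays the role of the degree sequence of a bipartite graph. Indeed, if $\FF$ is infinite and $\cX$ is spanned by matrix units $E_{x,y}$, with $n_x$ of them in row $x$, then $p_t(\cX)=\sum_x\min(n_x,t)$.

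\begin{example}\label{ex:three}
For each of the six orderings $(x,y,z)$ of $\{1,2,3\}$ take the triple $(E_{x,y},E_{y,z},E_{z,x})$. A nonzero trace in \eqref{eq:system} has the form $\Tr(E_{x,y}E_{y,z}E_{z,x})$ with $x,y,z$ pairwise distinct, and any two entries of an ordering determine the third. So this is a diagonal system for $\mm{3,3,3}$. Its three spaces have profile $(0,3,6,6)$, and its size meets our bound $m(m+1)/2$ for $m=3$.
\end{example}

\subsection{Overview: earlier bounds and methods}

We first describe what was known, and which ideas we take from earlier work.

\paragraph{Border subrank.}
For $e\le h\le\ell$ we have
\begin{equation}\label{eq:border}
\bordersubrank(\mm{e,h,\ell})=\begin{cases} eh-\lfloor (e+h-\ell)^2/4\rfloor&\text{if } e+h\ge\ell,\\ eh&\text{otherwise.}\end{cases}
\end{equation}
The lower bound is due to Strassen~\cite[Theorem~6.6]{Str87} and the upper bound to Kopparty, Moshkovitz and Zuiddam~\cite[Theorem~6.1]{KMZ23}. A second proof of the upper bound for square matrices appears in~\cite{BCL25}. Chang, Gesmundo and Zuiddam~\cite{CGZ26} studied products of more than two matrices.

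\paragraph{Subrank.}
Equation \eqref{eq:border} gives $\subrank(\mm{m,m,m})\le\lceil 3m^2/4\rceil$. To our knowledge this was the best upper bound for all $m\ge4$. For $m=2,3$ the bound $m^2-m$ of Christandl, Lucia, Vrana and Werner~\cite{CLVW20} is smaller. The known lower bounds have the form $m^{2-o(1)}$ (see~\cite{AB23}).

\paragraph{Induced matchings.}
A diagonal system that consists of matrix units is the same thing as a bipartite graph, with parts of sizes $e$ and $\ell$, whose edges are partitioned into $h$ induced matchings. These graphs go back to Ruzsa and Szemer\'edi~\cite{RS78}. In the square case such systems have size $o(m^2)$, as shown by Alman and B{\l}asiok~\cite{AB23}, but that bound does not apply to general matrices.

The combinatorial work closest to ours is by Fox, Huang and Sudakov~\cite{FHS17}. For systems of matrix units with $e=\ell$, our Theorem~\ref{main:upper} follows from their Theorem~1.2. They also use the fact that the degrees of two adjacent vertices sum to at most $h+1$, and Section~\ref{sec:upper} develops a linear-algebraic substitute for this fact. The construction in Section~\ref{sec:thin} is a bipartite variant of their Kneser graph construction. The new point is that the upper bound holds for arbitrary matrices.

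\paragraph{Spaces of matrices.}
We use a lemma of Flanders~\cite{Fla62} on elements of maximal rank in a space of matrices. Applying it to evaluation maps is a familiar step in the theory of locally linearly dependent operators (see~\cite{MS02,dSP13}). We also pass to leading entries in the manner of Meshulam~\cite{Mes85}. The idea of playing commutators against a diagonal tensor goes back to Strassen's lower bounds on tensor rank~\cite{Str83}.

\subsection{Our results}

\paragraph{An upper bound for all formats.}
For positive integers $e,h,\ell$ define
\[
\Phi_h(e,\ell)=\min_{a+b=h}\ \frac{a(a+1)\,e+b(b+1)\,\ell}{h+1},
\]
where $a$ and $b$ range over the nonnegative integers. We prove an inequality between the size of a diagonal system and its profiles (Theorem~\ref{thm:profile}), which has the following consequence.

\begin{main}\label{main:upper}
Over any field, for all positive integers $e,h,\ell$,
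\[
\subrank(\mm{e,h,\ell})\le\Phi_h(e,\ell)\le\frac{(h+1)\,e\ell}{e+\ell}.
\]
In particular, $\subrank(\mm{m,m,m})\le m(m+1)/2$ for every $m$, and $\subrank(\mm{m,m,m})<\bordersubrank(\mm{m,m,m})$ for every $m\ge2$.
\end{main}

The subrank is symmetric in $e,h,\ell$, so any of the three dimensions may play the role of $h$.

\paragraph{Thin matrix multiplication.}
For fixed $h$, Theorem~\ref{main:upper} gives the subrank up to an additive constant (see Theorem~\ref{thm:thin}).

\begin{main}\label{main:thin}
Over any field, for all positive integers $e,h,\ell$,
\[
\Phi_h(e,\ell)-h\binom{h}{\lfloor h/2\rfloor}\le\subrank(\mm{e,h,\ell})\le\Phi_h(e,\ell).
\]
The upper bound is attained when $(e,\ell)$ is a positive integer multiple of $\bigl(\binom ha,\binom h{a-1}\bigr)$ for some $1\le a\le h$.
\end{main}

For instance, if $h\to\infty$ and $h\le\log_2n$, then $\mm{n,h,n}$ has subrank $(\frac12+o(1))hn$, while its border subrank is $(1-o(1))hn$.

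\paragraph{Square matrix multiplication.}
Although the constant $1/2$ is correct for these thin formats, it is not correct for square ones (see Theorem~\ref{thm:square}).

\begin{main}\label{main:square}
There are absolute constants $\eps>0$ and $m_0$ such that, over any field and for all $m\ge m_0$,
\[
\subrank(\mm{m,m,m})\le\bigl(\tfrac12-\eps\bigr)m^2.
\]
\end{main}

Our proof gives $\eps=10^{-13}$, so the gain over Theorem~\ref{main:upper} is a qualitative one. It needs a second idea. In a system of size close to $m^2/2$, the span of the $B_i$ is nearly invariant under multiplication by certain matrices, and these matrices are forced to act on it almost diagonally. They therefore almost commute. We show that they can be chosen so that they do not.

\subsection{Higher-order tensors}

Consider the product of $k\ge2$ matrices of size $m\times m$, that is, the form $\Tr(A^{(0)}A^{(1)}\cdots A^{(k)})$. If the matrices $A_i^{(j)}$ restrict this form to an identity tensor of size $r$, then the triples $(A_i^{(0)},A_i^{(1)},A_i^{(2)}\cdots A_i^{(k)})$ satisfy~\eqref{eq:system}. Hence the bounds for $\mm{m,m,m}$ in Theorems~\ref{main:upper} and~\ref{main:square} hold for the subrank of this tensor as well. For fixed $k$ and large $m$ they are below the bound $\frac{k+1}{2k}m^2+O(k)$ that comes from geometric rank~\cite{CGZ26}. Unlike that bound, they say nothing about border subrank.

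\subsection*{Organization of this paper}

Section~\ref{sec:prelim} contains notation and two basic lemmas. We prove Theorem~\ref{main:upper} in Section~\ref{sec:upper}, Theorem~\ref{main:thin} in Section~\ref{sec:thin} and Theorem~\ref{main:square} in Section~\ref{sec:square}. Section~\ref{sec:open} lists open problems.

\section{Supports and profiles}\label{sec:prelim}

A diagonal system over $\FF$ is also one over any extension field. In proving upper bounds we may and do assume that $\FF$ is algebraically closed.

\paragraph{Notation about matrices.}
For a space of matrices $\cX$ and a matrix $P$ we write $\cX P=\{AP\mid A\in\cX\}$, and we define $P\cX$ and the transposed space $\cX^T$ in the same way. For $\cX\subseteq\FF^{e\times h}$ the profile satisfies
\[
0=p_0(\cX)\le p_1(\cX)\le\cdots\le p_h(\cX)=\dim\cX,\qquad p_t(\cX)\le te.
\]
Since $\dim\cX Y$ is the rank of a linear map that depends linearly on $Y$, it equals $p_t(\cX)$ on a nonempty Zariski open subset of $\FF^{h\times t}$.

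\paragraph{Coordinates.}
Fix a diagonal system of size $r$. Throughout, $U$, $V$ and $W$ denote the spans of the $A_i$, the $B_i$ and the $C_i$. By \eqref{eq:system} each of these families is linearly independent, so the three spaces have dimension $r$. For $A\in U$ we write $A=\sum_i[A]_iA_i$, and we use the same notation for coordinates in $V$ and $W$. Then
\begin{equation}\label{eq:coords}
\Tr(ABC)=\sum_{i=1}^r[A]_i[B]_i[C]_i\qquad\text{for all } A\in U,\ B\in V,\ C\in W.
\end{equation}

\begin{definition}
The \emph{support} of $A\in U$ is $\supp A=\{i\in[r]\mid [A]_i\ne0\}$. The support of a subspace $K\subseteq U$ is the union of the supports of its elements. Supports in $V$ and $W$ are defined likewise. For $S\subseteq[r]$ we let $U_S$ be the span of the $A_i$ with $i\in S$.
\end{definition}

Thus supports refer to the bases of the diagonal system, and not to the entries of the matrices. We always have $\dim K\le|\supp K|$.

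\paragraph{Symmetries.}
If $(A_i,B_i,C_i)_i$ is a diagonal system, then so are $(B_i,C_i,A_i)_i$ and $(C_i^T,B_i^T,A_i^T)_i$. A statement proved for the first space of every diagonal system therefore holds for each of $U,V,W,U^T,V^T,W^T$, with the dimensions permuted accordingly.

\begin{lemma}\label{lem:disjoint}
Let $K\subseteq U$ and $L\subseteq V$ be subspaces with $AB=0$ for all $A\in K$ and $B\in L$. Then $\supp K$ and $\supp L$ are disjoint.
\end{lemma}
\begin{proof}
By \eqref{eq:coords} we have $[A]_i[B]_i=\Tr(ABC_i)=0$ for all $A\in K$, $B\in L$ and $i\in[r]$.
\end{proof}

We include the short proof of the following classical lemma.

\begin{lemma}[Flanders~\cite{Fla62}]\label{lem:flanders}
Let $\cX$ be a linear space of matrices and let $J\in\cX$ have maximal rank $\rho$. Choose bases in which $J=\left(\begin{smallmatrix}I_\rho&0\\0&0\end{smallmatrix}\right)$, and write $M\in\cX$ in the corresponding block form $\left(\begin{smallmatrix}M^{11}&M^{12}\\M^{21}&M^{22}\end{smallmatrix}\right)$. Then $M^{22}=0$ and $M^{21}M^{12}=0$. In particular, $M(\ker J)\subseteq\im J$.
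\end{lemma}
\begin{proof}
The matrix $J+xM$ has rank at most $\rho$ for every $x\in\FF$. As $\FF$ is infinite, the same holds when $x$ is a formal variable. The block $I_\rho+xM^{11}$ is invertible over $\FF[[x]]$, so its Schur complement vanishes:
\[
xM^{22}-x^2M^{21}(I_\rho+xM^{11})^{-1}M^{12}=0.
\]
The coefficients of $x$ and $x^2$ give the two identities.
\end{proof}

\section{The profiles bound the subrank}\label{sec:upper}

In this section we prove the following inequality and deduce Theorem~\ref{main:upper} from it.

\begin{theorem}\label{thm:profile}
For every diagonal system of size $r$ for $\mm{e,h,\ell}$ and all nonnegative integers $a,b$ with $a+b=h$,
\[
\frac{(h+1)\,r}{2}\le\sum_{t=1}^ap_t(U)+\sum_{t=1}^bp_t(V^T).
\]
\end{theorem}

We will apply Lemma~\ref{lem:disjoint} to kernels of generic evaluation maps. The key step is that the support of such a kernel exceeds its dimension by an amount that can be read off from the profile. For $\cX\in\{U,V^T\}$ put
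\[
\sigma_t(\cX)=r-p_t(\cX)+t\bigl(p_{t+1}(\cX)-p_t(\cX)\bigr)\quad(0\le t<h),\qquad\sigma_h(\cX)=0.
\]

\begin{lemma}\label{lem:support}
Let $0\le t\le h$. For all $Y$ in a nonempty Zariski open subset of $\FF^{h\times t}$, the space $K=\{A\in U\mid AY=0\}$ satisfies $|\supp K|\ge\sigma_t(U)$.
\end{lemma}
\begin{proof}
For $t=0$ we have $K=U$ and $\sigma_0(U)=r$, and for $t=h$ there is nothing to prove. Let $0<t<h$. Let $y\in\FF^h$ be the last column of a matrix at which the maximum defining $p_{t+1}(U)$ is attained. We require of $Y$ that
\[
\dim U(Y\,|\,y)=p_{t+1}(U)\qquad\text{and}\qquad\dim U_SY=p_t(U_S)\ \text{ for every } S\subseteq[r].
\]
These are finitely many nonempty open conditions, so they hold together on a nonempty open set. Fix $Y$ in this set and let $S=\supp K$.

The condition for the set $[r]$ gives $\dim K=r-p_t(U)$. The map $A\mapsto Ay$ on $K$ has kernel $\{A\in U\mid A(Y\,|\,y)=0\}$, which has dimension $r-p_{t+1}(U)$. Hence
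\[
\dim Ky=p_{t+1}(U)-p_t(U).
\]

For $Z\in\FF^{h\times t}$ let $\phi_Z\colon U_S\to\FF^{e\times t}$ be the map $A\mapsto AZ$. The maps $\phi_Z$ form a linear space, in which $\phi_Y$ has maximal rank by our choice of $Y$. Since $K\subseteq U_S$, the kernel of $\phi_Y$ is~$K$. Lemma~\ref{lem:flanders} now gives $KZ\subseteq U_SY$ for every $Z$. Take for $Z$ the $t$ matrices with one column equal to $y$ and all other columns zero. It follows that $U_SY$ contains every $e\times t$ matrix whose columns lie in $Ky$. Therefore
\[
|S|=\dim K+\dim U_SY\ge\dim K+t\dim Ky=\sigma_t(U).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
For $0\le t\le h$ we have $\sigma_t(U)+\sigma_{h-t}(V^T)\le r$.
\end{lemma}
\begin{proof}
For $G\in\GL_h$ let $Y$ consist of the first $t$ columns of $G$, and let $Z$ consist of the last $h-t$ rows of $G^{-1}$. Each of the morphisms $G\mapsto Y$ and $G\mapsto Z^T$ takes all matrices of full rank as values. Since $\GL_h$ is irreducible, we can choose $G$ so that $Y$ lies in the open set of Lemma~\ref{lem:support} for $U$, and $Z^T$ lies in the corresponding open set for $V^T$. Then the spaces
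\[
K=\{A\in U\mid AY=0\},\qquad L=\{B\in V\mid ZB=0\}
\]
have supports of sizes at least $\sigma_t(U)$ and $\sigma_{h-t}(V^T)$. For $A\in K$ the first $t$ columns of $AG$ vanish, and for $B\in L$ the last $h-t$ rows of $G^{-1}B$ vanish. Thus $AB=(AG)(G^{-1}B)=0$, and the two supports are disjoint by Lemma~\ref{lem:disjoint}.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:profile}]
Let $d_j=p_j(U)-p_{j-1}(U)$ for $1\le j\le h$. These numbers are nonnegative with sum $r$, and $\sigma_t(U)=td_{t+1}+\sum_{j>t}d_j$ for $t<h$. Hence
\[
\sum_{t=0}^h\sigma_t(U)=\sum_{j=1}^h(2j-1)d_j=(2a+1)r-2\sum_{j=1}^h(a+1-j)d_j.
\]
In the last sum the terms with $j>a$ are nonpositive, and the terms with $j\le a$ add up to $\sum_{t=1}^ap_t(U)$. Treating $V^T$ in the same way, we get
\[
\sum_{t=0}^h\sigma_t(U)\ge(2a+1)r-2\sum_{t=1}^ap_t(U),\qquad
\sum_{t=0}^h\sigma_t(V^T)\ge(2b+1)r-2\sum_{t=1}^bp_t(V^T).
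\]
By Lemma~\ref{lem:pair} the two left-hand sides add up to at most $(h+1)r$. Since $(2a+1)+(2b+1)=2(h+1)$, the theorem follows.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{main:upper}]
Substituting $p_t(U)\le te$ and $p_t(V^T)\le t\ell$ in Theorem~\ref{thm:profile} gives $(h+1)r\le a(a+1)e+b(b+1)\ell$ whenever $a+b=h$. This is the first inequality.

For the second, let $R=(h+1)e\ell/(e+\ell)$, $x=R/e$ and $y=R/\ell$. Then $x,y>0$ and $x+y=h+1$. Take $a=\lfloor x\rfloor$ and $b=h-a$, so that $a,b\ge0$, $a\le x\le a+1$ and $b\le y\le b+1$. From $(x-a)(x-a-1)\le0$ we get $a(a+1)\le x(2a+1-x)$, and similarly for $b$ and $y$. Thus
\[
a(a+1)e+b(b+1)\ell\le R(2a+1-x)+R(2b+1-y)=(h+1)R.
\]

Finally, $\bordersubrank(\mm{m,m,m})=\lceil3m^2/4\rceil$ by \eqref{eq:border}. This is larger than $m(m+1)/2$ for $m\ge3$, and for $m=2$ it is larger than $\Phi_2(2,2)=8/3$.
\end{proof}

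\begin{remark}
Suppose that the system consists of matrix units, and that $n_x$ of the $A_i$ lie in row~$x$. Then $\sigma_t(U)=\sum_{x:\,n_x>t}n_x$ and $\sum_t\sigma_t(U)=\sum_xn_x^2$. So the sum of the inequalities in Lemma~\ref{lem:pair} says that the degrees of two adjacent vertices add up to at most $h+1$ on average.
\end{remark}

\section{The subrank of thin matrix multiplication}\label{sec:thin}

In this section $\FF$ is an arbitrary field. The following theorem, together with Theorem~\ref{main:upper}, proves Theorem~\ref{main:thin}.

\begin{theorem}\label{thm:thin}
For all positive integers $e,h,\ell$ we have $\subrank(\mm{e,h,\ell})\ge\Phi_h(e,\ell)-h\binom h{\lfloor h/2\rfloor}$. If $(e,\ell)$ is a positive integer multiple of $\bigl(\binom ha,\binom h{a-1}\bigr)$ with $1\le a\le h$, then $\subrank(\mm{e,h,\ell})\ge\Phi_h(e,\ell)$.
\end{theorem}

Fix $h$. For $0\le a\le h+1$ let
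\[
v_a=\left(\binom ha,\binom h{a-1}\right),\qquad r_a=a\binom ha=(h-a+1)\binom h{a-1}.
\]
In particular $v_0=(1,0)$, $v_{h+1}=(0,1)$ and $r_0=r_{h+1}=0$. Our building blocks are adapted from~\cite[Section~2]{FHS17}.

\begin{lemma}\label{lem:block}
If $1\le a\le h$ and $(e,\ell)=v_a$, then $\subrank(\mm{e,h,\ell})\ge r_a$.
\end{lemma}
\begin{proof}
Identify $[e]$ with the $a$-subsets of $[h]$ and $[\ell]$ with the $(a-1)$-subsets. For each of the $r_a$ pairs $(X,y)$ with $|X|=a$ and $y\in X$, take the triple $(E_{X,y},\,E_{y,X\setminus\{y\}},\,E_{X\setminus\{y\},X})$. The trace in~\eqref{eq:system} for three pairs $(X,y)$, $(X',y')$, $(X'',y'')$ is $1$ if
\[
y=y',\qquad X'\setminus\{y'\}=X''\setminus\{y''\},\qquad X''=X,
\]
and it is $0$ otherwise. These conditions give $X\setminus\{y''\}=X'\setminus\{y\}$. Since $y$ lies in $X$ but not in this set, we get $y''=y$ and then $X'=X$. So the conditions hold exactly when the three pairs coincide.
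\end{proof}

\begin{lemma}\label{lem:stack}
We have $\subrank(\mm{e+e',h,\ell+\ell'})\ge\subrank(\mm{e,h,\ell})+\subrank(\mm{e',h,\ell'})$.
\end{lemma}
\begin{proof}
Two diagonal systems can be combined into one by means of the identity
\[
\Tr\left(\begin{pmatrix}A\\A'\end{pmatrix}\begin{pmatrix}B&B'\end{pmatrix}\begin{pmatrix}C&0\\0&C'\end{pmatrix}\right)=\Tr(ABC)+\Tr(A'B'C').\qedhere
\]
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:thin}]
The slope $a/(h-a+1)$ of $v_a$ increases from $0$ to $\infty$ as $a$ goes from $0$ to $h+1$. Hence $(e,\ell)=xv_a+yv_{a+1}$ for some $0\le a\le h$ and some real $x,y\ge0$. Let $b=h-a$, and consider the linear function
\[
\varphi(u,w)=\frac{a(a+1)u+b(b+1)w}{h+1}.
\]
The two expressions for $r_a$ give $(h+1)\varphi(v_a)=(a+1)r_a+br_a$, and those for $r_{a+1}$ give $(h+1)\varphi(v_{a+1})=ar_{a+1}+(b+1)r_{a+1}$. Thus $\varphi(v_a)=r_a$ and $\varphi(v_{a+1})=r_{a+1}$, and so
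\[
xr_a+yr_{a+1}=\varphi(e,\ell)\ge\Phi_h(e,\ell).
\]
Lemmas~\ref{lem:block} and~\ref{lem:stack}, followed by padding with zero rows and columns, give
\[
\subrank(\mm{e,h,\ell})\ge\lfloor x\rfloor r_a+\lfloor y\rfloor r_{a+1}.
\]
The rounding loses at most $r_a+r_{a+1}=h\binom ha\le h\binom h{\lfloor h/2\rfloor}$. It loses nothing when $x$ and $y$ are integers, which covers the second claim.
\end{proof}

\begin{remark}
For $h=2$ and $e=\ell=n$ we get the exact value $\subrank(\mm{n,2,n})=\lfloor4n/3\rfloor$ for every~$n$, whereas the border subrank is $2n-1$. The upper bound is $\Phi_2(n,n)=4n/3$. For the lower bound, $v_1+v_2=(3,3)$ gives a system of size $4$ for $n=3$. There are systems of sizes $1$ and $2$ for $n=1$ and $n=2$, and Lemma~\ref{lem:stack} gives the rest.
\end{remark}

\section{Large square matrices have subrank below $m^2/2$}\label{sec:square}

In this section $\FF$ is again algebraically closed. We prove Theorem~\ref{main:square} in the following form.

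\begin{theorem}\label{thm:square}
There is an $m_0$, independent of the field, such that $\subrank(\mm{m,m,m})\le(\frac12-10^{-13})m^2$ for all $m\ge m_0$.
\end{theorem}

Fix a diagonal system of size $r$ for $\mm{m,m,m}$. For an arbitrary matrix $M\in\FF^{m\times m}$, let $\tau(M)$ be the rank of the bilinear form $(A,B)\mapsto\Tr(ABM)$ on $U\times V$. Then
\begin{equation}\label{eq:tau}
\tau(M+M')\le\tau(M)+\tau(M'),\qquad\tau(M)\le m\rank M,\qquad\tau(C)=|\supp C|\ \text{ for } C\in W.
\end{equation}
The second property holds because $BM$ lies in a space of dimension $m\rank M$, and the third follows from \eqref{eq:coords}. Similarly, let $\tau'(N)$ be the rank of $(B,C)\mapsto\Tr(NBC)$ on $V\times W$. It satisfies \eqref{eq:tau} with $U$ in place of $W$.

The first lemma says that when $r$ is close to $m^2/2$, quotients of matrices with small $\tau$ almost commute on $V$.

\begin{lemma}\label{lem:commute}
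Let $N,M_0,M_1,M_2\in\FF^{m\times m}$ with $N$ and $M_0$ invertible. Suppose that $\tau'(N)\le s$ and $\tau(M_j)\le s$ for $j=0,1,2$. Let $G_j=M_jM_0^{-1}$. Then
\[
\dim V(G_1G_2-G_2G_1)\le8(m^2-2r+2s).
\]
\end{lemma}
\begin{proof}
Let $D=m^2-2r+2s$. We use the following observation three times. Let $\cX,\cY,\cY'$ be subspaces of $\FF^{m\times m}$ with $\dim\cX=\dim\cY=r$, such that the pairing $(X,Y)\mapsto\Tr(XY)$ has rank at most $s$ on $\cX\times\cY$ and on $\cX\times\cY'$. The annihilator of $\cX$ has dimension $m^2-r$, and modulo this annihilator each of $\cY$ and $\cY'$ has dimension at most $s$. Hence $\dim(\cY+\cY')\le m^2-r+2s$, that is, $\dim\bigl((\cY+\cY')/\cY\bigr)\le D$. Consequently, under any linear map with values in $\cY'$, the preimage of $\cY$ has codimension at most $D$.

For $j=1,2$ let
\[
V_j=\{B\in V\mid BG_j\in V\},\qquad W_j=\{C\in W\mid G_jC\in W\}.
\]
The condition $BG_j\in V$ is equivalent to $BM_j\in VM_0$. So the observation with $(\cX,\cY,\cY')=(U,VM_0,VM_j)$ shows that $V_j$ has codimension at most $D$ in $V$.

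By cyclicity of the trace, each of the spaces $M_0U$, $M_jU$ and $WN$ pairs with $V$ with rank at most~$s$. The observation with $(V,M_0U,WN)$ shows that $W'=\{C\in W\mid CN\in M_0U\}$ has codimension at most $D$ in $W$. On $W'$ the map $C\mapsto G_jCN$ takes values in $M_jU$. The observation with $(V,WN,M_jU)$ shows that $G_jCN\in WN$ on a subspace of codimension at most $D$ in $W'$. As $N$ is invertible, this subspace lies in $W_j$. Thus $W_j$ has codimension at most $2D$ in $W$.

It follows that the set $S=\supp W_1\cap\supp W_2$ has at least $r-4D$ elements. For $B\in V_j$, $C\in W_j$ and $i\in[r]$, applying \eqref{eq:coords} in two ways gives
\[
[BG_j]_i\,[C]_i=\Tr(A_iBG_jC)=[B]_i\,[G_jC]_i.
\]
For $i\in S$ we can choose $C\in W_j$ with $[C]_i\ne0$. We obtain a scalar $\lambda_{ij}$ such that
\begin{equation}\label{eq:diagonal}
[BG_j]_i=\lambda_{ij}[B]_i\qquad\text{for all } B\in V_j.
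\end{equation}

Let $V'=\{B\in V_1\cap V_2\mid BG_1\in V_2,\ BG_2\in V_1\}$. This space has codimension at most $4D$ in $V$. For $B\in V'$ both $BG_1G_2$ and $BG_2G_1$ lie in $V$, and by \eqref{eq:diagonal} both have $i$th coordinate $\lambda_{i1}\lambda_{i2}[B]_i$ for every $i\in S$. So $V'(G_1G_2-G_2G_1)$ is a subspace of $V$ whose support avoids $S$, and its dimension is at most $4D$. Passing from $V'$ to $V$ adds at most $4D$.
\end{proof}

The remaining lemmas produce matrices that violate this conclusion. We first show that in a system that nearly attains Theorem~\ref{main:upper}, the three spaces are evenly spread over the rows and the columns.

\begin{lemma}\label{lem:regular}
Let $\Delta=m(m+1)/2-r$ and $\delta=m(2\sqrt\Delta+1)$. Suppose that $m\ge4$ and $\Delta\le m^2/16$. Then every $\cX\in\{U,V,W\}$ satisfies
\begin{equation}\label{eq:regular}
\min(\dim P\cX,\ \dim\cX P)\ge\frac m2\rank P-\delta\qquad\text{for all } P\in\FF^{m\times m}.
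\end{equation}
\end{lemma}
\begin{proof}
We have $\Delta\ge0$ by Theorem~\ref{main:upper}. By symmetry it is enough to bound $\dim PU$. Take $a=\lceil m/2\rceil$ and $b=\lfloor m/2\rfloor$, so that $a(a+1)+b(b+1)\le(m+1)^2/2$. Theorem~\ref{thm:profile} gives
\[
\sum_{t=1}^a\bigl(tm-p_t(U)\bigr)+\sum_{t=1}^b\bigl(tm-p_t(V^T)\bigr)\le\frac{m(m+1)^2}4-\frac{(m+1)r}2=\frac{(m+1)\Delta}2\le m\Delta.
\]
All terms on the left are nonnegative. Let $w=\lfloor\sqrt\Delta\rfloor+1$. Then $w\le m/4+1\le a$, so among the last $w$ terms of the first sum there is one with
\[
t\ge m/2-w\qquad\text{and}\qquad tm-p_t(U)\le m\Delta/w\le m\sqrt\Delta.
\]
Choose $Y\in\FF^{m\times t}$ with $\dim UY=p_t(U)$. The space $U'=\{A\in U\mid PA=0\}$ has codimension $\dim PU$ in $U$, and the columns of the matrices in $U'Y$ lie in $\ker P$. Hence $p_t(U)\le t(m-\rank P)+\dim PU$. We conclude that
\[
\dim PU\ge t\rank P-\bigl(tm-p_t(U)\bigr)\ge\frac m2\rank P-wm-m\sqrt\Delta\ge\frac m2\rank P-\delta.\qedhere
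\]
\end{proof}

A bipartite graph with parts of size $m$ and minimum degree at least $m/2$ has a perfect matching. The next lemma is an approximate analogue for spaces of matrices.

\begin{lemma}\label{lem:invertible}
If a subspace $\cX\subseteq\FF^{m\times m}$ satisfies \eqref{eq:regular} for some $\delta\ge0$, then it contains a matrix of rank at least $m-\sqrt{2\delta+m}$.
\end{lemma}
\begin{proof}
Let $\rho=m-k$ be the maximal rank in $\cX$. We may assume that $k\ge1$. Condition \eqref{eq:regular} is preserved when $\cX$ is multiplied on either side by an invertible matrix, so we may use the block form of Lemma~\ref{lem:flanders}. Let $\cX^{12}\subseteq\FF^{\rho\times k}$ and $\cX^{21}\subseteq\FF^{k\times\rho}$ be the spaces of the blocks $M^{12}$ and $M^{21}$ for $M\in\cX$. Since $M^{22}=0$ for all $M\in\cX$, condition \eqref{eq:regular} with $P=\diag(0,I_k)$ gives
\[
\dim\cX^{12}+\dim\cX^{21}\ge mk-2\delta.
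\]
Let $z$ be a standard basis vector of $\FF^k$ that maximizes $d=\dim\cX^{12}z$. Then $\dim\cX^{12}\le kd$.

Polarizing the identity $M^{21}M^{12}=0$ gives $M^{21}L^{12}+L^{21}M^{12}=0$ for all $M,L\in\cX$. So if $M^{12}z=0$, then $M^{21}$ vanishes on the $d$-dimensional space $\cX^{12}z$. The matrices $M$ with $M^{12}z=0$ form a subspace of codimension $d$ in $\cX$. Thus $\dim\cX^{21}\le d+k(\rho-d)$. Altogether,
\[
mk-2\delta\le kd+d+k(\rho-d)\le m+k(m-k),
\]
which gives $k^2\le2\delta+m$.
\end{proof}

\begin{lemma}\label{lem:noncommute}
Every subspace $\cX\subseteq\FF^{m\times m}$ with $\dim\cX\ge0.46m^2+2m$ contains matrices $G,H$ with $\rank(GH-HG)\ge m/20$.
\end{lemma}
\begin{proof}
Give position $(i,j)$ the weight $w_{ij}=2^i-2^j$. The off-diagonal positions have distinct nonzero weights. The \emph{initial part} of a nonzero matrix is obtained by keeping only its nonzero entries of smallest weight. Let $\Gamma$ be the directed graph on $[m]$ that has an arc $(i,j)$, for $i\ne j$, whenever $E_{i,j}$ is the initial part of some $X_{ij}\in\cX$. Filter $\cX$ by weight. The graded piece of weight $0$ has dimension at most $m$, and every other nonzero graded piece is one-dimensional and corresponds to an arc. So $\Gamma$ has at least $\dim\cX-m$ arcs.

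Take a maximal family of vertex-disjoint directed paths $i_u\to j_u\to k_u$, $u\in[q]$, each on three distinct vertices. The remaining $n=m-3q$ vertices span no such path. Every orientation of a triangle contains such a path, so the underlying simple graph on these vertices is triangle-free. By Mantel's theorem it has at most $n^2/4$ edges. The pairs of these vertices that are joined in both directions form a matching, so the vertices span at most $n^2/4+n/2$ arcs. At most $m^2-n^2$ arcs meet the paths. Hence
\[
0.46m^2+2m\le\dim\cX\le m+(m^2-n^2)+\frac{n^2}4+\frac n2.
\]
This gives $n^2\le0.72m^2$. Thus $n\le0.85m$ and $q\ge m/20$.

For nonzero $x\in\FF$ let $\Lambda=\diag(x^{2^1},\ldots,x^{2^m})$. Conjugation by $\Lambda$ multiplies entry $(i,j)$ by $x^{w_{ij}}$. So for every arc $(i,j)$, the matrix $x^{-w_{ij}}\Lambda X_{ij}\Lambda^{-1}$ is a polynomial in $x$ with constant term $E_{i,j}$. Consider the elements
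\[
G=\sum_{u=1}^qx^{-w_{i_uj_u}}X_{i_uj_u},\qquad H=\sum_{u=1}^qx^{-w_{j_uk_u}}X_{j_uk_u}
\]
of $\cX$. The matrix $\Lambda(GH-HG)\Lambda^{-1}$ is a polynomial in $x$. Its constant term is the commutator of $\sum_uE_{i_u,j_u}$ and $\sum_uE_{j_u,k_u}$, which equals $\sum_uE_{i_u,k_u}$ and has rank $q$. Therefore $\rank(GH-HG)\ge q$ for all but finitely many $x$.
\end{proof}

The last lemma lets us choose all these matrices with support of size $O(m)$.

\begin{lemma}\label{lem:sparse}
A nonzero polynomial of degree at most $d$ over $\FF$ is nonzero at some point with at most $d$ nonzero coordinates.
\end{lemma}
\begin{proof}
Choose a monomial that occurs in the polynomial, and set all variables outside this monomial to zero. What remains is a nonzero polynomial in at most $d$ variables over an infinite field.
\end{proof}

\begin{proof}[\bfseries\upshape Proof of Theorem~\ref{thm:square}]
Let $\eps=10^{-13}$, and suppose that there is a diagonal system of size $r\ge(\frac12-\eps)m^2$. We derive a contradiction for large $m$. All $o(1)$ terms below depend only on $m$ and tend to zero as $m\to\infty$.

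We have $\Delta\le\eps m^2+m/2$. So Lemma~\ref{lem:regular} applies, with $\delta\le(2\eps^{1/2}+o(1))m^2$. Put
\[
k=\sqrt{2\delta+m},\qquad s=mk+2m\le\bigl(2\eps^{1/4}+o(1)\bigr)m^2.
\]

By Lemma~\ref{lem:invertible} some $C\in W$ has rank at least $m-k$. This is witnessed by a minor, which is a polynomial of degree at most $m$ in the coordinates $[C]_i$. By Lemma~\ref{lem:sparse} we may assume that $|\supp C|\le m$. Adding a suitable matrix of rank at most $k$ to $C$ gives an invertible matrix $M_0$, and $\tau(M_0)\le m+mk\le s$ by \eqref{eq:tau}. The same argument for $U$ gives an invertible matrix $N$ with $\tau'(N)\le s$.

Next we apply Lemma~\ref{lem:noncommute} to the space $WM_0^{-1}$, which has dimension $r\ge0.46m^2+2m$. We get $M_1,M_2\in W$ such that the matrices $G_j=M_jM_0^{-1}$ satisfy
\[
\rank(G_1G_2-G_2G_1)\ge m/20.
\]
With $M_0$ fixed, this is witnessed by a minor that has degree at most $2m$ in the $2r$ coordinates of $M_1$ and $M_2$. By Lemma~\ref{lem:sparse} we may assume that $\tau(M_j)=|\supp M_j|\le2m\le s$ for $j=1,2$.

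Now Lemmas~\ref{lem:regular} and~\ref{lem:commute} give
\[
\frac{m^2}{40}-\delta\le\dim V(G_1G_2-G_2G_1)\le8(m^2-2r+2s)\le16\eps m^2+16s.
\]
Dividing by $m^2$, we find
\[
\frac1{40}\le16\eps+2\eps^{1/2}+32\eps^{1/4}+o(1).
\]
Since $\eps^{1/4}<6\cdot10^{-4}$, the right-hand side is less than $1/50$ for large $m$. This is a contradiction.
\end{proof}

\section{Open problems}\label{sec:open}

We end with some questions that our results leave open.

\begin{itemize}
\item Is $\subrank(\mm{m,m,m})=o(m^2)$? The special case of matrix units is the theorem of Ruzsa and Szemer\'edi~\cite{RS78,AB23}. Lemma~\ref{lem:commute} is useful only when $r$ is close to $m^2/2$, so a further idea is needed.
\item By Section~\ref{sec:thin}, systems of matrix units are optimal up to an additive constant when one dimension is fixed. Is there any format in which general matrices give a larger diagonal system than matrix units do?
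\item Theorem~\ref{main:upper} is attained, after rounding down, for $\mm{2,2,2}$ and $\mm{3,3,3}$. For $\mm{4,4,4}$ it lowers the upper bound from $12$ to $9$. What is the exact value?
\end{itemize}

\end{document}
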